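# On the Best-Possible Speed of Convergence of the Graph-based Ant System

Claude

*Autonomous unpublished manuscript*

Keywords: Ant Colony Optimization, cooling schemes, speed of convergence, lower bounds, fractional iteration, randomized algorithms.

## 1 Introduction

Ant Colony Optimization (ACO) attacks a combinatorial problem by sending simulated ants on random walks through a graph whose paths encode the solutions. The walks are biased by pheromone, which evaporates everywhere and is renewed on good paths. Pheromone on unused arcs acts like a temperature. If it falls too quickly, the optimum may never be found. If it falls too slowly, the ants keep straying from the optimum long after they have found it.

Following the convergence analyses in [4] and [10], Gutjahr [5] introduced two variants of the Graph-based Ant System in which this cooling can be controlled. GBAS/tdev has a time-dependent evaporation factor $\rho_n$, and GBAS/tdlb has a time-dependent lower pheromone bound $\tau_{min}(n)$. The results closest to ours are these:

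1. The main theorem of [5] states that GBAS/tdev converges to an optimal path with probability one if $\sum\rho_n=\infty$ and, eventually, $\rho_n\le 1-\log n/\log(n+1)$. The same is shown for GBAS/tdlb with $\tau_{min}(n)\sim c/\log n$. Under these schemes, an ant misses the optimum in iteration $n$ with probability at least of order $1/\log n$ (Lemma 3.2 below). Finding the fastest schemes is left open in [5].

2. For the related cross-entropy method on binary strings of length $m$, Costa, Jones and Kroese [3] show that the optimum is sampled almost surely if $\sum_n\prod_{i\le n}(1-\rho_i)^m=\infty$. Wu and Kolonko [12] extend conditions of this type to a more general algorithm.

3. Manthey, van Rhijn, Safari and Vredeveld [8] improve the theorem of [5] to $\rho_n=\alpha/n$ with $\alpha<1/(2L^*)$, where $L^*$ bounds the length of an optimal path. They also bound the time needed to find the optimum, after which the other trails decay like $n^{-\alpha}$.

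For Simulated Annealing, one knows the exact convergence condition (Hajek [7]) and the optimal convergence exponent (Catoni [1]). We determine both for GBAS/tdev and GBAS/tdlb, and then examine the speed on a finer scale. As in [5], the instance and the number of ants are fixed, the best path found so far is reinforced, and the scheme is a deterministic sequence. The scheme may depend on the instance.

The answers involve an integer $D\le L^*$, the *depth* of the instance. It can be far below $L^*$: shortest path problems in acyclic graphs have $D=1$. Let the *error* be the expected distance of the pheromone vector from the set of its optimal limits. All statements on its order of magnitude also hold for the probability that an ant misses the optimum. We prove the following.

1. Both variants converge with probability one if and only if the pheromone $a_n$ on a never reinforced arc satisfies $a_n\to0$ and $\sum a_n^D=\infty$. No scheme has error $o(n^{-1/D})$ (Theorem 4.1).

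2. On every instance, GBAS/tdev can attain error $O\big((\ell_K(n)^\beta/n)^{1/D}\big)=n^{-1/D+o(1)}$, for any $\beta$ above an explicit instance-dependent bound (Theorem 4.2). Here $K$ counts the cost values of the deepest paths, and $\ell_K$ is a function whose $K$-fold iterate is the logarithm.

3. This factor cannot be avoided in general. For all $D\ge1$ and $K\ge2$, there is an instance on which GBAS/tdev can attain every $\beta>1$ and no $\beta<1$ (Theorem 4.3). On it, no power of $\log n$ can replace the factor.

4. On every instance, an explicit scheme for GBAS/tdlb has error $(\lambda+o(1))\,n^{-1/D}$, with an explicit constant $\lambda$ that no scheme for either variant can lower (Theorems 4.1 and 4.4).

## 2 The Algorithm

We use the algorithm of [5], which has no visibility values. An *instance* consists of a finite directed construction graph with arc set $\mathcal A$, a set of *feasible paths*, and a cost function $f$ on these paths, to be minimized. Feasible paths begin at a common start node and visit no node twice, and none is a proper prefix of another. We assume that $f$ is not constant. Let $L(w)$ be the number of arcs of $w$, and $L=\max_w L(w)$. Put $\tau_e[w]=1/L(w)$ for $e\in w$, and $\tau_e[w]=0$ otherwise.

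For a feasible path $v=(e_1,\dots,e_{L(v)})$, let $F_i(v)$ be the set of arcs $e$ such that $(e_1,\dots,e_{i-1},e)$ is a prefix of a feasible path. In iteration $n$, each of $S\ge1$ ants independently traverses $v$ with probability

$$P_v(n)=\prod_{i=1}^{L(v)}\frac{\tau_{e_i}(n)}{\sum_{e\in F_i(v)}\tau_e(n)}. \tag{1}$$

The *incumbent* $\hat w(n)$ is the best path traversed in iterations $1,\dots,n$. It is replaced only by a strictly better path, and ties within an iteration are broken by ant index. Starting from $\tau_e(1)=1/|\mathcal A|$, pheromone is updated by

$$\tau_e(n+1)=\max\big\{(1-\rho_n)\,\tau_e(n)+\rho_n\,\tau_e[\hat w(n)],\ \tau_{min}(n)\big\}. \tag{2}$$

*Pheromone update for GBAS/tdev:* $\tau_{min}\equiv0$, and the scheme is a sequence $\rho_n\in(0,1)$.

*Pheromone update for GBAS/tdlb:* $\rho_n\equiv\rho\in(0,1)$, and the scheme is a bounded sequence $\tau_{min}(n)\ge0$.

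An arc that is never reinforced carries the amount $a_n$ given by

$$a_1=1/|\mathcal A|,\qquad a_{n+1}=\max\{(1-\rho_n)\,a_n,\ \tau_{min}(n)\}.$$

For GBAS/tdev, this is $a_n=a_1\prod_{i<n}(1-\rho_i)$. In both variants, induction gives $a_n\le\tau_e(n)\le B$, where $B=\max\{1,\sup_n\tau_{min}(n)\}$.

**Definition 2.1.** Let $w$ and $v$ be feasible. Relative to $w$, step $i$ of $v$ is *following* if $e_i\in w$, *free* if $F_i(v)$ contains no arc of $w$, and *deviating* otherwise. Let $d(w,v)$ be the number of deviating steps. The *depth* of a non-optimal path $w$, and that of the instance, are

$$d(w)=\min\{d(w,v): f(v)<f(w)\},\qquad D=\max_w d(w).$$

A cost value is *critical* if some non-optimal path of depth $D$ has this cost. Let $K$ be the number of critical values, and $J$ the number of cost values exceeding all critical values. Finally, put

$$\kappa(w,v)=L(w)^{d(w,v)}\prod_{i\text{ free}}\frac1{|F_i(v)|},\qquad 
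\kappa=\min_{w:\,d(w)=D}\ \sum_{v:\ f(v)<f(w),\ d(w,v)=D}\kappa(w,v),$$

and $\lambda=(DS\kappa)^{-1/D}$.

**Remark 1.** The arcs of $F_i(v)$ leave the same node, so at most one of them lies on $w$. If $v\ne w$, the first step in which they differ is deviating. Hence $1\le D\le L(w^*)$ for every optimal $w^*$. The number $D$ plays the role of Hajek's depth [7], and $d(w)$ is an analogue for paths of the "gap" of a search point in evolutionary algorithms [9].

**Remark 2.** Suppose that the feasible paths are all paths between two nodes of an acyclic graph, and that costs are additive. A non-optimal $w$ and an optimal $w^*$ visit their common nodes in the same order. Between some two consecutive common nodes, $w^*$ is cheaper. Substituting this segment into $w$ gives a better path with one deviating step, so $D=1$.

## 3 Description by Stochastic Processes

The states $(\underline\tau(n),\hat w(n-1))$ form a Markov process [5, Lemma 3.1]. We say that the algorithm *converges* if, with probability one, they tend to $(\underline\tau[w^*],w^*)$ for some optimal $w^*$. This is the assertion of the main theorem of [5].

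Let $\mathcal F_t$ be the history of iterations $1,\dots,t$, and let $T$ be the first iteration in which an optimal path is traversed. With $\|\cdot\|$ the maximum norm, our two error measures are

$$\Delta_n=E\min_{w^*\text{ optimal}}\|\underline\tau(n)-\underline\tau[w^*]\|,\qquad 
\epsilon_n=P(\text{ant 1 takes a non-optimal path in iteration }n).$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance, on $S$ and on the scheme, but not on iteration indices or on the realization.

**Lemma 3.1.** Let $t\le n$ and $\hat w(i)=w$ for $t\le i<n$. Put $R=\prod_{i=t}^{n-1}(1-\rho_i)$ and $\eta=\max\{RB,a_n\}$. Then $R\le a_n/a_t$, and for every feasible $v$:

(i) $\|\underline\tau(n)-\underline\tau[w]\|\le\eta$.

(ii) $P_v(n)\ge c\,a_t^L\,a_n^{d(w,v)}$.

(iii) If $t=1$ or $RB\le a_n$, then $P_v(n)=(1+O(\eta))\,\kappa(w,v)\,a_n^{d(w,v)}$, uniformly as $\eta\to0$.

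**Proof.** The recursion for $a_n$ gives $a_n\ge Ra_t$. Put $m_e=\max\{R\,\tau_e(t),a_n\}$. For $n=t$ this equals $\tau_e(t)$, and passing from $n$ to $n+1$ replaces $m_e$ by $\max\{(1-\rho_n)m_e,\tau_{min}(n)\}$. Induction with (2) therefore yields

$$\max\{m_e,\ (1-R)\,\tau_e[w]\}\ \le\ \tau_e(n)\ \le\ m_e+(1-R)\,\tau_e[w].$$

This implies (i), and also $\tau_e(n)=m_e$ for $e\notin w$.

In a following or free step, every competitor $e\in F_i(v)\setminus\{e_i\}$ lies off $w$. Hence
$$\tau_e(n)=m_e\le (B/a_t)\,m_{e_i}\le (B/a_t)\,\tau_{e_i}(n),$$
and the factor of this step in (1) is at least $a_t/(B|\mathcal A|)$. The factor of a deviating step is at least $a_n/(B|\mathcal A|)$. This proves (ii).

Under either hypothesis of (iii), all arcs off $w$ carry exactly $a_n$. By (i), the arcs of $w$ carry $1/L(w)+O(\eta)$. So a following step contributes the factor $1+O(\eta)$, a deviating step $(1+O(\eta))L(w)a_n$, and a free step $1/|F_i(v)|$. □

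Applying (ii) in successive iterations, we obtain for non-optimal $w$ and $u\ge t$, on the event $\hat w(t)=w$,

$$P(\hat w(u)=w\mid\mathcal F_t)\le\exp\Big(-c\,a_t^L\sum_{t<k\le u}a_k^{d(w)}\Big). \tag{3}$$

**Lemma 3.2.** For every scheme,
$$c\,a_n\le\epsilon_n\le C\Delta_n,\qquad a_n\le\Delta_n,\qquad P(T>n)\le\epsilon_n .$$

**Proof.** The last inequality is immediate. Each feasible path omits some arc, and this arc carries at least $a_n$, so $\Delta_n\ge a_n$.

If $\|\underline\tau(n)-\underline\tau[w^*]\|\le1/(2L)$, every arc of $w^*$ carries at least $1/(2L)$. Summing over the arcs by which an ant can first leave $w^*$ gives

$$1-P_{w^*}(n)\le 2L|\mathcal A|\,\|\underline\tau(n)-\underline\tau[w^*]\|. \tag{4}$$

For larger distances (4) is trivial. Thus $\epsilon_n\le C\Delta_n$.

Among all pairs of an optimal $w$ and a non-optimal $v$, choose one with the longest common prefix. By maximality, every feasible path that begins with this prefix and the next arc of $v$ is non-optimal. Continue from there, taking an arc of $w$ whenever one is feasible. The result is a non-optimal $v'$ with $d(w,v')=1$. The event $\hat w(1)=w$ has positive probability, and on it Lemma 3.1(ii) with $t=1$ gives $P_{v'}(n)\ge c\,a_n$ for all $n$. □

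**Lemma 3.3.** If $a_n\to0$, then for each $\delta>0$ there is $c>0$ with
$$P(T>n)\ge c\,\exp\Big(-(1+\delta)\,S\kappa\sum_{k\le n}a_k^D\Big)\qquad(n\ge1).$$

**Proof.** Let $w$ attain the minimum defining $\kappa$. Given $\hat w(1)=\dots=\hat w(k-1)=w$, the vector $\underline\tau(k)$ is deterministic. So is the probability $q_k<1$ that a given ant finds a better path in iteration $k$. In Lemma 3.1(iii) with $t=1$ we have $\eta=O(a_k)$, so $q_k\sim\kappa a_k^D$. The claim follows from
$$P(T>n)\ge P(\hat w(1)=w)\prod_{k=2}^n(1-q_k)^S. \qquad\square$$

We also need fractional iterates of the logarithm. They are obtained in the classical way from Abel's equation (see [11]), for which we use the generalized logarithm of Clenshaw and Olver [2]. Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\psi(\log x)$ for $x\ge1$. This is an increasing bijection of $[0,\infty)$. Define

$$\ell(x)=\ell_K(x)=\psi^{-1}\big(\psi(x)-1/K\big)\qquad(x\ge1),$$

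and write $\ell^{\circ k}$ for the $k$-fold iterate. The function $\ell$ increases to infinity, and $\ell(x)<x$. For large $x$, we have $\ell^{\circ K}(x)=\log x$ and $\log\ell(x)=\ell(\log x)$. For quantities tending to infinity, $x\approx y$ will mean that $\log x/\log y$ eventually lies between two positive constants.

**Lemma 3.4.** As $x\to\infty$:

(i) $x\ell'(x)/\ell(x)\to0$, and hence $\ell(x)=x^{o(1)}$.

(ii) If $x\approx y$, then $\ell(x)=\ell(y)^{1+o(1)}$.

(iii) For $0\le k<K$, $\ell^{\circ k}(x)$ grows faster than every power of $\log x$.

**Proof.** We have $\psi'=1$ on $[0,1]$ and $\psi'(x)=\psi'(\log x)/x$ for $x\ge1$. So $\psi'$ is continuous, positive and non-increasing, and it tends to zero. In particular, $\ell'(x)=\psi'(x)/\psi'(\ell(x))\le1$. Moreover,
$$1/K=\psi(x)-\psi(\ell(x))\le(x-\ell(x))\,\psi'(\ell(x)),$$
so $x-\ell(x)\to\infty$. It follows that $\log(x/\ell(x))=\log x-\ell(\log x)\to\infty$.

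Differentiating $\log\ell(x)=\ell(\log x)$ gives $x\ell'(x)/\ell(x)=\ell'(\log x)$. This shows first that $\ell'(x)\le\ell(x)/x\to0$, and then (i).

For (ii), note that
$$\log\log\ell(x)-\log\log\ell(y)=\ell(\log\log x)-\ell(\log\log y).$$
The right-hand side tends to zero, because the two arguments differ by $O(1)$ and $\ell'\to0$. Finally, (iii) follows from $\log x\le\ell(\ell^{\circ k}(x))=\ell^{\circ k}(x)^{o(1)}$. □

## 4 Results

**Theorem 4.1.** For every instance, and every scheme of GBAS/tdev or GBAS/tdlb, the algorithm converges if and only if

$$a_n\to0\qquad\text{and}\qquad\sum_{n=1}^\infty a_n^D=\infty. \tag{5}$$

In this case, $P_{w^*}(n)\to1$ almost surely for the limiting path $w^*$. Whether or not (5) holds,

$$\limsup_{n\to\infty}\,n^{1/D}\Delta_n\ge\lambda\qquad\text{and}\qquad\limsup_{n\to\infty}\,n^{1/D}\epsilon_n>0. \tag{6}$$

**Proof.**
(a) Assume (5). As $a_n$ is bounded, $\sum a_n^{d(w)}=\infty$ for every non-optimal $w$. By (3), every non-optimal incumbent is almost surely replaced, so $T<\infty$ almost surely. Lemma 3.1(i) with $t=T$ and $R\le a_n/a_T\to0$ gives convergence, and (4) gives $P_{w^*}(n)\to1$.

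(b) Convergence forces $a_n\to0$, because the arcs off $w^*$ carry at least $a_n$. If $a_n\to0$ and $\sum a_n^D<\infty$, then $P(T=\infty)>0$ by Lemma 3.3, so the algorithm does not converge.

(c) If $\limsup n^{1/D}a_n\ge\lambda$, then (6) follows from Lemma 3.2. Otherwise $a_n\to0$ and $\limsup S\kappa\,n\,a_n^D<1/D$. Lemma 3.3 with small $\delta$ then gives $P(T>n)\ge c\,n^{-\theta}$ for some $\theta<1/D$. By Lemma 3.2, both upper limits in (6) are infinite. □

Condition (5) does not ensure that the errors fall as fast as $a_n$. For GBAS/tdev, the following slightly stronger condition does. The proof proceeds through the cost levels, as is usual in runtime analysis; see [6] for this method in ACO.

**Theorem 4.2.** Let $\beta>(2LD)^J$. Suppose that a scheme of GBAS/tdev satisfies $\sum\rho_n=\infty$ and

$$\liminf_{n\to\infty}\ \frac{n}{\ell_K(n)^\beta}\prod_{i<n}(1-\rho_i)^D>0. \tag{7}$$

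Then the algorithm converges, all moments of $T$ are finite, and both $\epsilon_n$ and $\Delta_n$ are of exact order $\prod_{i<n}(1-\rho_i)$.

**Proof.** The sequence $a_n\le1$ decreases to zero, and $a_n\ge c\,n^{-1/D}\ge c/n$ by (7). So (5) holds and the algorithm converges.

(a) Let $f_1>\dots>f_M$ be the non-optimal cost values. Put $g_j(x)=\ell(x)^\beta$ if $f_j$ is critical, and $g_j(x)=x^{1/D}$ otherwise.

Let $f(w)=f_j$, and let $u\ge2t$ be large. The sum in (3) is at least $(u/2)\,a_u^{d(w)}$. By (7), this is at least $c\,\ell(u)^\beta$. If $f_j$ is not critical, then $d(w)\le D-1$, and it is at least $c\,u^{1/D}$. Since $a_t\ge c/t$, we obtain

$$P\big(f(\hat w(t))=f(\hat w(u))=f_j\big)\le\exp\big(-c\,t^{-L}g_j(u)\big). \tag{8}$$

(b) For large $n$, define deadlines by
$$u_M=n,\qquad u_{j-1}=\lfloor g_j(u_j)^{1/(2L)}\rfloor\quad(j=M,\dots,2),\qquad u_0=1.$$
For each $j\ge1$, we have $u_j\to\infty$ and eventually $u_j\ge2u_{j-1}$.

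If $T>n$, there is a smallest $j\ge1$ with $f(\hat w(u_j))\ge f_j$. For this $j$, the incumbent has cost $f_j$ at both times $u_{j-1}$ and $u_j$. Hence, by (8),

$$P(T>n)\le\exp\big(-c\,g_1(u_1)\big)+\sum_{j=2}^M\exp\big(-c\,g_j(u_j)^{1/2}\big). \tag{9}$$

Let $k_j$ be the number of critical values among $f_j,\dots,f_M$, with $k_{M+1}=0$. Downward induction with Lemma 3.4(ii) shows that $u_j\approx\ell^{\circ k_{j+1}}(n)$ and $g_j(u_j)\approx\ell^{\circ k_j}(n)$. The first critical index is $r=J+1$, and there are three cases.

- For $j>r$, we have $k_j<K$. So $g_j(u_j)$ outgrows every power of $\log n$, by Lemma 3.4(iii).
- For $j=r$, we have $u_r\approx\ell^{\circ(K-1)}(n)$. So $g_r(u_r)=(\log n)^{\beta+o(1)}$, by Lemma 3.4(ii).
- For $j<r$, the recursion then gives $g_j(u_j)=(\log n)^{\beta/(2LD)^{r-j}+o(1)}$.

Put $\beta'=\beta/(2LD)^J>1$. As $2LD\ge2$, inserting these estimates into (9) gives
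$$P(T>n)\le\exp\big(-(\log n)^{\beta'-o(1)}\big).$$
Thus all moments of $T$ are finite.

(c) If $T\le n$, Lemma 3.1(i) with $t=T$ and $B=1$ bounds the distance in the definition of $\Delta_n$ by $a_n/a_T$. If $T>n$, the distance is at most $1\le a_n/a_T$. Therefore
$$\Delta_n\le a_n\,E[1/a_T]\le C\,a_n\,E[T].$$
Lemma 3.2 now shows that both errors are $\Theta(a_n)$. □

**Corollary.** In GBAS/tdev:

(i) If $\rho_n=\alpha/n$ for large $n$, with $\alpha>0$, the algorithm converges if and only if $\alpha\le1/D$. For $\alpha<1/D$, both errors are $\Theta(n^{-\alpha})$.

(ii) If $n\rho_n\to0$ and $\sum\rho_n=\infty$, the conclusions of Theorem 4.2 hold on every instance. This includes all evaporation schemes admitted in [5].

(iii) Let $\beta>(2LD)^J$ and $\varphi(n)=(\ell_K(n)^\beta/n)^{1/D}$. If $\rho_n=1-\varphi(n+1)/\varphi(n)$ for large $n$, the algorithm converges and both errors are $\Theta(\varphi(n))$.

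**Proof.** In (i), $a_n=\Theta(n^{-\alpha})$. In (ii), $a_n=n^{-o(1)}$. In (iii), Lemma 3.4(i) shows that $\varphi$ eventually decreases strictly to zero, so the scheme is admissible and $a_n=\Theta(\varphi(n))$. Now apply Theorems 4.1 and 4.2, using $\ell(n)=n^{o(1)}$. □

By (6) and (iii), the best exponent of GBAS/tdev is $1/D$ on every instance. When $J=0$, any $\beta>1$ is allowed in (iii). We show next that this threshold is sharp.

**Theorem 4.3.** For all $D\ge1$ and $K\ge2$, there is an instance with depth $D$, with $K$ critical values and with $J=0$, on which the following holds for every $S\ge1$ and $\beta<1$. Each scheme of GBAS/tdev with

$$a_n^D=O\big(\ell_K(n)^\beta/n\big) \tag{10}$$

has $P(T>n)\ge n^{-o(1)}$. Consequently, no scheme of GBAS/tdev makes $\epsilon_n$ or $\Delta_n$ of order $O\big((\ell_K(n)^\beta/n)^{1/D}\big)$.

**Proof.**
(a) *The instance.* Take nodes $0,\dots,D+1$, with start node $0$. Join each node to the next by $K+1$ disjoint routes of two arcs, labeled $1,\dots,K+1$. A path from $0$ to $D+1$ is then a word $y_1\dots y_{D+1}$, and it has $L=2(D+1)$ arcs. Declare it feasible if
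$$y_{D+1}\ne y_D-1 .$$
The word $w_j=jj\dots j$ has cost $-j$, for $1\le j\le K+1$. All other feasible words have cost $-1$.

Let $r>j$. Relative to $w_j$, each of the first $D$ letters of $w_r$ causes one deviating step. The last letter causes one more, unless $r=j+1$. Thus $d(w_j)=D$ for $j\le K$.

Let $w$ be any other non-optimal word, with last letter $y$, and put $r=\max\{y,2\}$. Then $w_r$ is better than $w$, and its last letter causes no deviating step. So $d(w)\le D$. The instance therefore has depth $D$, its critical values are $-1,\dots,-K$, and $J=0$.

(b) *Improvement probabilities.* Put $b_k=1/a_k$. Multiplying (2) by $b_{n+1}$ and summing gives

$$b_k\,\tau_e(k)=1+\sum_{i<k}(b_{i+1}-b_i)\,\tau_e[\hat w(i)]. \tag{11}$$

The arcs leaving any of the nodes $0,\dots,D$ carry total pheromone $1/L$ initially, and (2) preserves this total. So in each of the first $D$ positions, a letter that has never been reinforced is chosen with probability $La_k\le1/(K+1)$.

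Let $t_0=1$, and for $1\le j\le K$ let $t_j$ be the first $k$ with $f(\hat w(k))<-j$. Then $T=t_K$. Consider an iteration $k$ before which the incumbents have been exactly $w_1,\dots,w_j$, where $j\le K$. Write $\pi_y$ for the pheromone on the first arc of route $y$ from node $D$. No letter $r>j$ has been reinforced, so

$$P_{w_r}(k)=(La_k)^D\,\frac{a_k}{\sum_{y\ne r-1}\pi_y}\qquad(r>j). \tag{12}$$

Let $q_k=\sum_{r>j}P_{w_r}(k)$ be the probability that a given ant improves on $w_j$. If $j\ge2$, each denominator in (12) contains $\pi_{j-1}$, and (11) gives $\pi_{j-1}\ge a_k(b_{t_{j-1}}-b_{t_{j-2}})/L$. Hence

$$q_k\le C\,a_k^D\quad(j=1),\qquad q_k\le\frac{C\,a_k^D}{b_{t_{j-1}}-b_{t_{j-2}}}\quad(j\ge2). \tag{13}$$

Also $q_k\le K/(K+1)$, so the incumbent survives iteration $k$ with probability

$$(1-q_k)^S\ge\exp\big(-S(K+1)\,q_k\big). \tag{14}$$

Finally, $\pi_j\ge a_k=\pi_{r-1}$ for $r>j+1$. By (12), $w_{j+1}$ is therefore a most probable one among the at most $K$ better paths. Conditioning on the set of ants that improve, we obtain:

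(∗) Given that $w_j$ is replaced in iteration $k$, its successor is $w_{j+1}$ with probability at least $K^{-S}$.

(c) *One delay causes a chain of longer delays.* Assume (10), where we may take $\beta>0$. If $\sum a_k^D<\infty$, then $P(T=\infty)>0$ by Lemma 3.3, and the first assertion holds. So assume (5). Then all $t_j$ are almost surely finite.

Fix $\gamma\in(\beta,1)$ and put $H(x)=\sum_{k\le x}a_k^D$. Since $K\ge2$, Lemma 3.4 and (10) give, for large $x$ and $k$,

$$H(x)\le C\,\ell(x)^\beta\log x\le\ell(x)^\gamma,\qquad b_k\ge k^{1/(2D)}. \tag{15}$$

For large $n$, put $x_K=n$ and $x_j=\ell(x_{j+1})^{2D}$ for $j=K-1,\dots,1$. All these numbers tend to infinity with $n$. Let $G_j$ be the event that the incumbents up to and including iteration $t_j$ are exactly $w_1,\dots,w_{j+1}$, that $t_j>x_j$, and that $b_{t_j}\ge2b_{t_{j-1}}$.

The event $\hat w(1)=w_1$ has positive probability, and $t_1>x_1$ implies $b_{t_1}\ge2b_1$ for large $n$. So (13), (14) and (∗) give
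$$P(G_1)\ge c\,\exp(-C\,H(x_1)).$$

Now let $j<K$, and condition on a history up to $t_j$ that belongs to $G_j$. Put $b=b_{t_j}$ and $z=\ell^{-1}(b)$. By (15), $b\ge x_j^{1/(2D)}=\ell(x_{j+1})$, so $z\ge x_{j+1}$.

While $w_{j+1}$ is the incumbent, (13) gives $q_k\le C a_k^D/b$. Moreover, $H(z)\le\ell(z)=b$. By (14), the conditional probability of $t_{j+1}>z$ is therefore at least
$$\exp(-C\,H(z)/b)\ge\exp(-C).$$
On this event we have $t_{j+1}>x_{j+1}$, and for large $n$,
$$b_{t_{j+1}}\ge z^{1/(2D)}\ge2\,\ell(z)=2b.$$
Together with (∗), this shows $P(G_{j+1})\ge c\,P(G_j)$. Consequently,
$$P(T>n)\ge P(G_K)\ge c\,\exp(-C\,H(x_1)).$$

By Lemma 3.4(ii), $x_1\approx\ell^{\circ(K-1)}(n)$, and so
$$H(x_1)\le\ell(x_1)^\gamma=(\log n)^{\gamma+o(1)}=o(\log n).$$
This proves $P(T>n)\ge n^{-o(1)}$.

(d) Suppose that one of the errors were $O((\ell(n)^\beta/n)^{1/D})$. By Lemma 3.2, the same bound would hold for $a_n$ and for $P(T>n)$. This contradicts (c). □

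The obstruction in this proof is the trail of a former incumbent. Evaporation preserves the ratio between two arcs that are not being reinforced, so an old trail keeps misleading the ants. A slowly decreasing lower bound erases such ratios. This allows GBAS/tdlb to reach the limit (6) exactly.

**Theorem 4.4.** For any instance and any $\rho\in(0,1)$, run GBAS/tdlb with

$$\tau_{min}(n-1)=\Big(\frac{1+(\log n)^{-1/2}}{DS\kappa\,n}\Big)^{1/D}\qquad(n\ge2).$$

Then the algorithm converges, $\epsilon_n=\Theta(n^{-1/D})$, and $\lim_{n\to\infty}n^{1/D}\Delta_n=\lambda$.

**Proof.**
(a) We have $a_n=\tau_{min}(n-1)$ for infinitely many $n$, since otherwise $a_n$ would decay geometrically. The ratio of consecutive lower bounds tends to one, so the equality persists from some point on. Thus $a_n\sim\lambda n^{-1/D}$, and Theorem 4.1 gives convergence.

(b) Put
$$h_k=\frac{1+\frac12(\log k)^{-1/2}}{Dk},\qquad \Lambda(n)=\sum_{k=2}^nh_k=\frac{\log n+\sqrt{\log n}}{D}+O(1).$$

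Suppose that a non-optimal $w$ is the incumbent in iterations $t,\dots,k-1$, where $k\ge\max\{2t,k_0\}$ and $k_0$ is a large constant. Then $RB\le B(1-\rho)^{k/2}\le a_k$, so Lemma 3.1(iii) applies with $\eta=a_k$. It shows that an ant improves on $w$ with probability at least $(1-O(a_k))\,\kappa a_k^D$. For $d(w)=D$, this follows from the definition of $\kappa$. For $d(w)<D$, the probability is even at least $c\,a_k^{D-1}$.

Since $a_k=o((\log k)^{-1/2})$, the incumbent survives iteration $k$ with probability at most $\exp(-h_k)$, provided $k_0$ is large enough. The sum of $h_k$ over $t<k\le\max\{2t,k_0\}$ is bounded uniformly in $t$. Hence, on the event $\hat w(t)=w$,

$$P(\hat w(u)=w\mid\mathcal F_t)\le C\exp\big(\Lambda(t)-\Lambda(u)\big)\qquad(u\ge t). \tag{16}$$

(c) Let $s_0=1$. Let $s_j$ be the first iteration after $s_{j-1}$ in which the incumbent is replaced, or $s_j=s_{j-1}$ if it is already optimal. Then $T=s_M$, where $M$ is the number of non-optimal cost values.

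Put $Z_j=\Lambda(s_j)-\Lambda(s_{j-1})$. Since the $h_k$ are bounded, (16) implies $P(Z_j>z\mid\mathcal F_{s_{j-1}})\le C\exp(-z)$ for $z\ge0$. Integration gives
$$E[\exp(\theta Z_j)\mid\mathcal F_{s_{j-1}}]\le C/(1-\theta)\qquad(0<\theta<1).$$
As $\Lambda(T)=Z_1+\dots+Z_M$, successive conditioning and Markov's inequality with $\theta=1-1/\Lambda(n)$ yield
$$P(T>n)\le C\,\Lambda(n)^M\exp(-\Lambda(n))=o(n^{-1/D}).$$

(d) If $T\le n/2$ and $n$ is large, Lemma 3.1(i) with $t=T$ bounds the distance in the definition of $\Delta_n$ by $a_n$. In all cases the distance is at most $B$. Therefore
$$a_n\le\Delta_n\le a_n+B\,P(T>n/2)=(\lambda+o(1))\,n^{-1/D}.$$
The statement on $\epsilon_n$ follows from Lemma 3.2. □

**Remark.** Polynomial speed requires some knowledge of the instance. If a sequence $(\rho_n)$ gives GBAS/tdev an error $O(n^{-\alpha})$ on one instance, then $a_n=O(n^{-\alpha})$ by Lemma 3.2. By Theorem 4.1, the same sequence fails to converge on every instance of depth greater than $1/\alpha$. On the other hand, any upper bound $D'$ on the depth gives every exponent $\alpha<1/D'$, by part (i) of the Corollary.

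## 5 Conclusion

The depth $D$ decides both whether the algorithms of [5] converge and how fast they can do so. The logarithmic speed of the original schemes can be raised to $n^{-1/D+o(1)}$, and no further. The two ways of cooling have the same convergence condition and the same best exponent, but they differ on a finer scale. Lowering the pheromone bound attains $\lambda n^{-1/D}$, with the best constant, on every instance. Lowering the evaporation factor can force the loss of a factor $\ell_K(n)^{1/D+o(1)}$, which for $K\ge2$ lies between all powers of $\log n$ and all positive powers of $n$.

These results concern one scheme run indefinitely on a fixed instance. They do not cover schemes tuned to a known final iteration, and their constants may grow exponentially with the size of the instance. For GBAS/tdev, the factor accompanying $n^{-1/D}$ has been shown to be sharp on the instances of Theorem 4.3. Its best value on each individual instance, and the boundary case $\beta=1$, remain open.
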